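# On the Transient Time to Linear Speedup: A Tight Hierarchy for Balanced Linear Decentralized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Push-Pull and its relatives reach the rate $1/\sqrt{nT}$ only after a transient phase. For single-loop methods with sparse doubly stochastic weights, the known bounds on this phase are $n^3$ and, with momentum, $n^{5/3}$. We prove that these exponents are the first two terms of an exact sequence.

We study methods that are linear in the stochastic gradients and that reduce to one centralized optimizer when all nodes receive the same gradients. This optimizer has constant parameters and order $p$, where $p=1$ for SGD and $p=2$ for momentum. Consider smooth nonconvex problems with bounded variance, networks of in-degree at most $D\ge3$, and small $\epsilon$. Up to a factor $O(p)$, the optimal number of rounds in this class is
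$$\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{n\epsilon^2}+\frac1{\sqrt D}\Big(\frac\sigma\epsilon\Big)^{1/p}\Big).$$
For fixed $p$ and $D$, the optimal transient time is therefore $\Theta(n^{(2p+1)/(2p-1)})$. The lower bound permits time-varying digraphs, unlimited messages and any output rule. A new method, Cascade Push-Pull, attains it on suitable expander digraphs.

## 1 Introduction

A network of $n$ nodes seeks a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where node $i$ draws one stochastic gradient of $f_i$ per round. A method has *linear speedup* if its expected squared gradient norm after $T$ rounds is $O(1/\sqrt{nT})$ for all large $T$. The threshold on $T$ is the *transient time*. It determines how many nodes a given training budget can use. For centralized minibatch SGD it is of order $n$.

### 1.1 Linear speedup over digraphs

Push-Pull [2, 3] mixes models with a row-stochastic matrix and gradients with a column-stochastic matrix. Liang, Luo and Yuan [1], whose analysis is our starting point, proved its linear speedup by showing that the noise in the tracking residual telescopes. Their remainder contains a term of order $n^{3/4}T^{-3/4}$ even when the network constants are bounded. This term falls below the leading one only when $T\gtrsim n^5$.

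### 1.2 Known transient times

With doubly stochastic weights and a constant spectral gap, the bound $O(n^3)$ is known for decentralized SGD under bounded heterogeneity [4], for gradient tracking [5] and for Exact Diffusion [6]. Topology design has not lowered this exponent: EquiTopo gives $O(n^3)$ [7], and random graphs of degree $D$ give $O(n^3/D^2)$ [8]. Momentum tracking gives $O(n^{5/3})$ [9], the best single-loop bound we know for such weights. The value $\tilde O(n)$ has been reached with inner gossip loops [10, 11] and with strongly unbalanced tree weights [12].

Existing lower bounds do not explain these exponents. Those for general algorithms [10, 11, 13] also cover inner loops, so they cannot exceed $\tilde O(n)$ on expanders. Finer bounds treat one algorithm at a time [14, 15, 16].

### 1.3 Motivation and main results

This leaves two questions.

- **Q1.** Can a better analysis, correction scheme or sparse topology lower the exponents $3$ and $5/3$?
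- **Q2.** Which property of a method determines its exponent?

We answer both for the *balanced linear methods* of Definition 1. When all nodes receive the same gradients, such a method reduces to a centralized optimizer with constant parameters, which we call its *core*. The best possible exponent is determined by the order of the core.

| Order of the core | Previous upper bound | Optimal transient time at fixed degree $D\ge3$ |
|---|---|---|
| $1$ (SGD) | $O(n^3)$ | $\Theta(n^3)$ |
| $2$ (momentum) | $O(n^{5/3})$ | $\Theta(n^{5/3})$ |
| $3$ | $O(n^{5/3})$ | $\Theta(n^{7/5})$ |
| fixed $p\ge2$ | $O(n^{5/3})$ | $\Theta(n^{(2p+1)/(2p-1)})$ |

Theorem 1 gives the lower bound, which already holds for identical local functions. Theorem 2 analyzes Cascade Push-Pull for every primitive pair of mixing matrices. Theorem 3 shows that the bounds match in $n,D,L,\Delta,\sigma$ and $\epsilon$.

In particular, no balanced linear method of fixed order and degree reaches the centralized transient time. Inner loops and unbalanced Push-Pull weights are thus polynomially stronger than this whole class.

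The obstruction is that a node can average only a few *recent* samples. To keep its query points accurate, the core must react weakly to recent gradients. A core of order $p$ whose first responses have size $\epsilon/\sigma$ then needs about $(\sigma/\epsilon)^{1/p}$ rounds to move. A nonconvex problem can impose this delay $L\Delta/\epsilon^2$ times.

Several ingredients come from earlier work. We use the chain function of [17, 18], and the rolling sums and noise telescoping of [1]. Lower bounds for stationary linear methods of a given order appear in [19], for centralized strongly convex problems. Cascades of consensus filters appear in [20], double momentum in [21], and Push-Pull with one momentum stage in [22].

## 2 Notations, Assumptions and Algorithms

**Notations.** Vectors in $\mathbb R^d$ are rows. The $n\times d$ matrices $\mathbf x^{(k)}$, $\nabla\mathbf f^{(k)}$ and $\mathbf g^{(k)}=\nabla\mathbf f^{(k)}+\boldsymbol\xi^{(k)}$ stack the query points $x_i^{(k)}$, the gradients $\nabla f_i(x_i^{(k)})$ and the stochastic gradients. We write $\mathbb 1$ for the all-ones column and $J=\mathbb 1\mathbb 1^\top/n$. A bar denotes the average over nodes. The symbols $C$ and $c_0$ denote positive absolute constants that may change between statements. Throughout, $n\ge2$ and $L,\Delta,\sigma>0$.

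**Assumption 1.** Every $f_i$ is $L$-smooth, and the common initial point satisfies $f_i(x^{(0)})-\inf f_i\le\Delta$.

**Assumption 2.** Given the past, the errors $\xi_1^{(k)},\dots,\xi_n^{(k)}$ are independent and centered, with second moments at most $\sigma^2$.

**The class of methods.** A sequence $(h_t)_{t\ge1}$ has *order $p$* if there are constants $q_j$ such that $h_t+q_1h_{t-1}+\dots+q_ph_{t-p}=0$ for all $t>p$. Equivalently, $\sum_th_t\zeta^t=P(\zeta)/Q(\zeta)$ for polynomials of degree at most $p$ with $P(0)=0$ and $Q(0)=1$.

**Definition 1.** A *balanced linear method of degree $D\ge1$ and order $p\ge1$* queries
$$\mathbf x^{(k)}=\mathbb 1x^{(0)}+\sum_{t=0}^{k-1}H_{k,t}\,\mathbf g^{(t)},\qquad 0\le k<T,\tag{1}$$
where the $n\times n$ matrices $H_{k,t}$ satisfy two conditions.

- **(M1) Locality.** Each round has a digraph of in-degree at most $D$. The entry $[H_{k,t}]_{ij}$ vanishes unless $j$ can reach $i$ during rounds $t,\dots,k-1$, using at most one edge per round.
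- **(M2) Balance.** There is a deterministic sequence $(h_t)$ of order $p$, the *core*, such that $H_{k,t}\mathbb 1=h_{k-t}\mathbb 1$ for $1\le t<k$. The vector $H_{k,0}\mathbb 1$ may be any multiple of $\mathbb 1$, which allows special initializations.

The graphs and matrices may depend on $n,L,\Delta,\sigma,\epsilon,T$. They may be random, independently of the problem and the oracle. The output $\hat x$ is any measurable function of the entire run. The method is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ for every problem, in every dimension, that satisfies Assumptions 1 and 2.

With doubly stochastic weights and a constant stepsize $\alpha$, decentralized SGD, gradient tracking, EXTRA and Exact Diffusion all have the core $h_t=-\alpha$, of order one. So does Push-Pull when its push matrix is doubly stochastic. Their heavy-ball and Nesterov versions have order two. A method with $r$ consecutive gossip steps per round is covered with $(D+1)^r$ in place of $D+1$.

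**Cascade Push-Pull.** Let $A$ be primitive and row-stochastic, and let $B$ be primitive and column-stochastic. Start from $\mathbf x^{(0)}=\mathbb 1x^{(0)}$, $\mathbf v_0^{(0)}=\mathbf g^{(0)}$ and $\mathbf v_j^{(0)}=0$ for $j\ge1$. Iterate
$$\begin{aligned}
\mathbf x^{(k+1)}&=A\big(\mathbf x^{(k)}-\alpha\mathbf v_{p-1}^{(k)}\big),\\
\mathbf v_j^{(k+1)}&=B\big((1-\beta)\mathbf v_j^{(k)}+\beta\mathbf v_{j-1}^{(k)}\big),\qquad1\le j\le p-1,\\
\mathbf v_0^{(k+1)}&=B\mathbf v_0^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}.
\end{aligned}\tag{2}$$
A round uses one sample per node and one exchange of $p+1$ vectors. For $p=1$ this is Push-Pull in the form of [2].

**Metrics.** Let $\pi_A,\pi_B$ be the Perron probability vectors, and put $A_\infty=\mathbb 1\pi_A^\top$ and $B_\infty=\pi_B\mathbb 1^\top$. Define
$$s=\sum_{t\ge1}\big(\|A^t-A_\infty\|_2+\|B^t-B_\infty\|_2\big)+\|A_\infty-J\|_2+\|B_\infty-J\|_2,$$
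$$c=n\pi_A^\top\pi_B,\qquad\omega=\max\{1,1/c\},\qquad\Lambda=\omega^2(1+s)^4.$$

## 3 Analysis: Lower Bound

### 3.1 Hard Instance

Let $\operatorname{prog}_a(v)$ be the largest $j$ with $|v_j|>a$, or $0$ if there is none.

**Lemma 1** ([17]; [18, Lemma 2]). *For every $N\ge1$ there is $F:\mathbb R^{N+1}\to\mathbb R$ such that:*

1. *$F$ is $152$-smooth, $\|\nabla F\|_\infty\le23$, and $F(0)-\inf F\le12(N+1)$;*
2. *$\operatorname{prog}_0(\nabla F(v))\le\operatorname{prog}_{1/2}(v)+1$ for all $v$;*
3. *$\|\nabla F(v)\|>1$ whenever $|v_{N+1}|<1$.*

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $m=\lceil16\ln(2nT)\rceil$. For $u\in\mathbb R^m$ put $b(u)=u_1\chi(\|u\|^2)$, and define
$$\Phi^0(v,u)=F(v)+\tfrac12\|u\|^2,\qquad\Psi(v,u)=\big(1-\chi(v_{N+1}^2)\big)b(u),\qquad\Phi^\pm=\Phi^0\pm\theta\Psi.$$
We have $|\Psi|\le1$, and the operator norm of $\nabla^2\Psi$ is bounded independently of $N$ and $m$. Choose an absolute $\theta\in(0,1/2]$ that makes $\theta\Psi$ $1$-smooth. Note that
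$$\nabla\Psi(v,u)=0\quad\text{if }|v_{N+1}|\le\tfrac12\text{ or }\|u\|\ge1.\tag{3}$$

Set
$$\mu=\frac L{153},\qquad\rho=\frac{2\epsilon}{\theta\mu},\qquad N+1=\Big\lfloor\frac\Delta{13\mu\rho^2}\Big\rfloor,\qquad\eta=\frac{\sqrt2\,\mu\rho}\sigma=\frac{\sqrt8\,\epsilon}{\theta\sigma}.$$
If $L\Delta/\epsilon^2\ge C$, then $N\ge c_0L\Delta/\epsilon^2$.

For $\star\in\{0,+,-\}$, give every node the function $f^\star(x)=\mu\rho^2\Phi^\star(x/\rho)$, with $x^{(0)}=0$. The oracle adds independent $\mathcal N(0,\sigma^2I_m/m)$ noise to the $u$-block. All three problems satisfy Assumptions 1 and 2.

**Lemma 2.** *Suppose that in the run on $f^0$, with probability at least $1/2$, every query satisfies $\nabla\Psi(x_i^{(k)}/\rho)=0$. Then the method is not $\epsilon$-accurate.*

*Proof.* At every point,
$$\tfrac12\big(\|\nabla\Phi^+\|^2+\|\nabla\Phi^-\|^2\big)=\|\nabla\Phi^0\|^2+\theta^2\|\nabla\Psi\|^2\ge\theta^2.\tag{4}$$
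Indeed, $\|\nabla\Phi^0\|\ge1/2$ if $|v_{N+1}|<1$ or $\|u\|\ge1/2$. Otherwise $\partial_{u_1}\Psi=1$.

Couple the three runs by using the same noise and internal randomness. On the stated event their queries and oracle answers agree, by induction on $k$, so their outputs agree. By (4), the average of the expected errors on $f^+$ and $f^-$ is at least $\frac12(\theta\mu\rho)^2=2\epsilon^2$. ∎

### 3.2 Technical Lemmas

We now study the run on $f^0$, conditionally on the matrices $H_{k,t}$. Define the *rise time* of the core by
$$\tau=\min\Big\{t\ge1:\ \mu\sum_{l=1}^t|h_l|>\frac1{46}\Big\},$$
with $\tau=\infty$ if the set is empty.

**Lemma 3.** *Every query at a time $k\le N\tau$ has $|v_{N+1}|\le\rho/2$.*

*Proof.* The $v$-block is noiseless and decoupled from $u$. By (M2) and induction, all nodes share the same $v^{(k)}$. Let $k_j$ be the first time at which $\operatorname{prog}_{1/2}(v^{(k)}/\rho)\ge j$. Then $k_1\ge1$.

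Let $j\ge2$. Before time $k_{j-1}$, the gradient vanishes in all coordinates $l\ge j$. For such $l$, (1) gives
$$|v_l^{(k)}|\le23\mu\rho\sum_{t=1}^{k-k_{j-1}}|h_t|\le\rho/2\qquad\text{whenever }k<k_{j-1}+\tau.$$
Thus $k_j\ge k_{j-1}+\tau$, and $k_{N+1}\ge1+N\tau$. ∎

The next lemma bounds how strongly an accurate method can react to recent gradients.

**Lemma 4.** *If the method is $\epsilon$-accurate, then $T>N\tau$, and there is a sequence $(a_t)$ of order $p$ with*
$$\sum_{t=1}^\tau|a_t|\ge\frac1{47},\qquad\sum_{t=1}^{N\tau}\frac{a_t^2}{\min\{n,(D+1)^t\}}\le\eta^2.\tag{5}$$

*Proof.* The inequality $T>N\tau$ follows from (3) and Lemmas 2 and 3. In particular $\tau<\infty$.

Define
$$a_t=\mu h_t+\mu\sum_{0<l<t}h_{t-l}a_l.\tag{6}$$
If $h$ has generating function $P/Q$, then $a$ has generating function $\mu P/(Q-\mu P)$. Hence $a$ has order $p$.

Let $\|\cdot\|_1$ be the $\ell_1$ norm on $\{1,\dots,\tau\}$. Equation (6) gives $\mu\|h\|_1\le\|a\|_1(1+\mu\|h\|_1)$. Since $\mu\|h\|_1>1/46$, the first part of (5) follows.

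On the $u$-block the oracle returns $\mu\mathbf u^{(t)}+\boldsymbol\xi^{(t)}$. Therefore
$$\mathbf u^{(k)}=\sum_{t<k}G_{k,t}\boldsymbol\xi^{(t)},\qquad G_{k,t}=H_{k,t}+\mu\sum_{t<l<k}H_{k,l}G_{l,t}.$$
Paths can be concatenated, so $G_{k,t}$ also satisfies (M1). Each of its rows thus has at most $\min\{n,(D+1)^{k-t}\}$ nonzero entries. For $t\ge1$, (M2) and (6) show that each row sums to $a_{k-t}/\mu$.

Consequently $u_i^{(k)}\sim\mathcal N(0,V_{i,k}I_m/m)$, and Cauchy–Schwarz gives
$$V_{i,k}=\sigma^2\sum_{t<k}\sum_j[G_{k,t}]_{ij}^2\ge\frac{\sigma^2}{\mu^2}\sum_{t=1}^{k-1}\frac{a_t^2}{\min\{n,(D+1)^t\}}.$$
Suppose the second part of (5) fails. Then $V_{i,k}\ge2\rho^2$ for all $i$ and all $k>N\tau$. A chi-square variable with $m$ degrees of freedom is at most $m/2$ with probability at most $e^{-m/16}$. Hence
$$\mathbb P\big(\|u_i^{(k)}\|<\rho\big)\le e^{-m/16}\le\frac1{2nT}.\tag{7}$$
By a union bound, with probability at least $1/2$ all queries after time $N\tau$ have $\|u\|\ge\rho$. Lemma 3 covers the earlier queries. By (3) and Lemma 2, the method is not $\epsilon$-accurate, a contradiction. ∎

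It remains to show that a sequence of low order cannot start small and rise quickly. Unstable characteristic roots would allow this, but the bound up to time $N\tau$ suppresses their contribution.

**Lemma 5.** *Let $(a_t)$ have order $p$, and let $\tau\ge1$ and $N\ge2p$ be integers. Suppose $|a_t|\le\eta_1$ for $t\le p$ and $|a_t|\le\eta_2$ for $t\le N\tau$. Then*
$$\sum_{t=1}^\tau|a_t|\le2(8\tau)^p\big(\eta_1+N^p2^{-N}\eta_2\big).$$

*Proof.* Let $\mathsf S$ be the forward shift. First, suppose $\prod_{j=1}^q(\mathsf S-\lambda_j)\phi=\psi$, where $q\ge1$ and all $|\lambda_j|\le1$. We claim that for every integer $R\ge1$,
$$\max_{t\le R}|\phi_t|\le2^qR^{q-1}\max_{t\le q}|\phi_t|+R^q\max_{t\le R}|\psi_t|.\tag{8}$$
Let $\phi^{[j]}=\prod_{i\le j}(\mathsf S-\lambda_i)\phi$. Then $|\phi_1^{[j]}|\le2^j\max_{t\le q}|\phi_t|$ for $j<q$. The identity $\phi^{[j-1]}_{t+1}=\lambda_j\phi_t^{[j-1]}+\phi_t^{[j]}$ gives
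$$\max_{t\le R}|\phi_t^{[j-1]}|\le|\phi_1^{[j-1]}|+R\max_{t\le R}|\phi_t^{[j]}|.$$
Iterating over $j$ proves (8).

Second, write $\prod_{j=1}^p(\mathsf S-z_j)a=0$ and put $\varrho=2^{1/\tau}\le2$. Order the roots so that $|z_j|\le\varrho$ exactly for $j\le q$. Let $l=p-q$, $R=N\tau-p$ and $e=\prod_{j\le q}(\mathsf S-z_j)a$. Then $|e_t|\le3^q\eta_2$ for $t\le R$. We show that
$$\max_{t\le\tau}|e_t|\le8^pN^p\tau^{l-1}2^{-N}\eta_2.\tag{9}$$

If $l=0$, then $e=0$. Otherwise $e$ satisfies the recurrence with the nonzero roots $z_{q+1},\dots,z_p$, which extends it to all integers. The reversed sequence $\phi_t=\varrho^te_{R+1-t}$ is annihilated by $\prod_{j>q}(\mathsf S-\varrho/z_j)$. Its first $l\le R$ terms are at most $2^l3^q\eta_2$ in modulus. By (8),
$$|\phi_t|\le4^p(N\tau)^{l-1}\eta_2\qquad(t\le R).$$
For $t\le\tau$ we have $R+1-t\ge(N-p)\tau$, so $\varrho^{-(R+1-t)}\le2^{p-N}$. This proves (9).

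Finally, if $q=0$, then $a=e$ and (9) suffices. If $q\ge1$, apply (8) on $\{1,\dots,\tau\}$ to $\phi_t=\varrho^{-t}a_t$, with $\lambda_j=z_j/\varrho$ and $\psi_t=\varrho^{-t-q}e_t$. This gives
$$\max_{t\le\tau}|a_t|\le2\Big(2^q\tau^{q-1}\eta_1+\tau^q\max_{t\le\tau}|e_t|\Big).$$
Substitute (9) and multiply by $\tau$. ∎

### 3.3 Main Theorem

Define
$$\mathcal T_p=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{n\epsilon^2}+\frac1{\sqrt D}\Big(\frac\sigma\epsilon\Big)^{1/p}\Big).$$

**Theorem 1.** *Suppose $L\Delta/\epsilon^2\ge C(\ln n+p\ln(2p))$. Every $\epsilon$-accurate balanced linear method of degree $D$ and order $p$ uses $T\ge c_0\mathcal T_p$ rounds.*

*Proof.* For large $C$, the hypothesis gives $N\ge2p$ and $N^p2^{-N}\sqrt n\le1$. By Lemma 4, $T>N\tau\ge c_0\tau L\Delta/\epsilon^2$. We bound $\tau$ from below in three ways.

First, $\tau\ge1$. Second, (5) and Cauchy–Schwarz give $47^{-2}\le\tau n\eta^2$, so $\tau\ge c_0\sigma^2/(n\epsilon^2)$.

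Third, (5) lets us apply Lemma 5 with $\eta_1=(D+1)^{p/2}\eta$ and $\eta_2=\sqrt n\,\eta$. We obtain
$$\frac1{47}\le4\big(8\tau\sqrt{D+1}\big)^p\eta.$$
Hence $\tau\ge c_0D^{-1/2}(\sigma/\epsilon)^{1/p}$. Averaging the three bounds proves the theorem. ∎

### 3.4 Decreasing Stepsizes

For methods that reduce to SGD, the barrier also holds for every nonincreasing stepsize schedule.

**Proposition 1.** *Let a method (1) satisfy (M1) and $H_{k,t}\mathbb 1=-\alpha_t\mathbb 1$ for $0\le t<k$, where $\alpha_0\ge\alpha_1\ge\dots\ge0$ are deterministic. If it is $\epsilon$-accurate and $L\Delta/\epsilon^2\ge C$, then $T\ge c_0L\Delta\sigma/(\sqrt D\,\epsilon^3)$.*

*Proof.* We add a scalar coordinate $y$ that holds the chain at rest until the stepsize is small. Let $u^*=(2,0,\dots,0)$ and $C_1=1+23\max|\chi'|$. For $\kappa\in[0,1]$, choose $\psi$ with
$$\psi'(y)=-C_1\chi(y-3)\big[1-(1-\kappa)\chi(y)\big],$$
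and redefine
$$\Phi^0=F(v)-\partial_1F(0)\,\chi(y-1)\sin v_1+\psi(y)+\tfrac12\|u-u^*\|^2,$$
$$\Psi=\big[\chi(y-2)+1-\chi(v_{N+1}^2)\big]\,b(u-u^*).$$
Uniformly in $\kappa$, the smoothness constants are $O(1)$ and the initial gaps are $O(N)$. The scaling of Section 3.1 therefore applies after changing $\theta,\mu,N$ by absolute factors.

Inequality (4), and hence Lemma 2, still holds. It is immediate if $\|u-u^*\|\ge1/2$. Otherwise $\partial_{u_1}\Psi\ge1$ when $y\le2$ or $|v_{N+1}|\ge1$, and $\|\nabla_v\Phi^0\|>1$ in the remaining case.

In units of $\rho$, all nodes share the same $(v^{(k)},y^{(k)})$, which follows gradient descent on $\Phi^0$ with steps $\mu\alpha_k$. We have $\partial_y\Phi^0\le0$ everywhere and $\partial_y\Phi^0\le-1$ for $y\in[1,3]$. If $\kappa=1$, the latter holds for all $y\le3$. The block $v$ stays at $0$ until $y$ first reaches $1$.

Let $k^*$ be the first $k$ with $\mu\alpha_k<\sqrt{D+1}\,\eta$, capped at $T$. For $1\le k\le k^*$, the term $H_{k,k-1}\boldsymbol\xi^{(k-1)}$ adds fresh isotropic Gaussian noise of total variance at least $2\rho^2$ at every node. Among balls of a given radius, the centered one has the largest Gaussian measure. So, as in (7), with probability at least $1/2$ every query up to time $k^*$ has $\|u/\rho-u^*\|\ge1$. There are two cases.

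- Suppose $y^{(k^*)}\ge3$ for $\kappa=1$. Since $y^{(k^*)}=0$ for $\kappa=0$, continuity gives a $\kappa$ with $y^{(k^*)}=3$. Fix this $\kappa$. The term $\chi(y-2)$ and its derivative vanish from time $k^*$ on. The steps $\mu\alpha_k$ with $k<k^*$ and $y^{(k)}\ge1$ sum to at most $2$.
- Otherwise take $\kappa=1$ and delete $\chi(y-2)$ from $\Psi$. Inequality (4) survives because $\partial_y\Phi^0\le-1$ for $y\le3$. The steps before $k^*$ sum to less than $3$.

In both cases, the steps that move $v$ sum to at most $3+T\sqrt{D+1}\,\eta$. As in Lemma 3, each of the last $N$ chain coordinates requires a total step of at least $1/46$. By Lemma 2, accuracy forces $3+T\sqrt{D+1}\,\eta\ge N/46$. ∎

## 4 Analysis: Cascade Push-Pull

Throughout this section, Assumptions 1 and 2 hold and
$$0<\beta\le\frac1{8\Lambda^2},\qquad\alpha=\frac\beta{16pcL}.\tag{10}$$
Put $\gamma=c\alpha$, $\ell=\gamma L=\beta/(16p)$ and $G^2=\frac1n\|\nabla\mathbf f^{(0)}\|_F^2\le2L\Delta$.

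For sequences of matrices and of vectors, define
$$\|\mathbf u\|_T^2=\frac1{nT}\sum_{k<T}\mathbb E\|\mathbf u^{(k)}\|_F^2,\qquad\|u\|_T^2=\frac1T\sum_{k<T}\mathbb E\|u^{(k)}\|^2.$$
All such norms below are finite, by induction on $k$. Sequences are zero at negative times, and $\partial\mathbf u^{(k)}=\mathbf u^{(k)}-\mathbf u^{(k-1)}$.

### 4.1 Rolling Sum Lemma

**Lemma 6** (cf. [1]). *If $\mathbf u^{(k)}=\sum_{t\ge0}K_t\mathbf w^{(k-t)}$ with deterministic $K_t$, then $\|\mathbf u\|_T\le\sum_t\|K_t\|_2\,\|\mathbf w\|_T$.*

*Proof.* Use the triangle inequality, and note that a delay does not increase $\|\cdot\|_T$. ∎

### 4.2 Basic Transformation

Write $\mathbf v=\mathbf v_{p-1}$, $w=\pi_A^\top\mathbf x$ and $M=\|\overline{\nabla f}\|_T$, where $\overline{\nabla f}=\frac1n\mathbb 1^\top\nabla\mathbf f$.

**Averages.** Since $B$ is column-stochastic,
$$\bar v_0=\bar g,\qquad\bar v_j^{(k+1)}=(1-\beta)\bar v_j^{(k)}+\beta\bar v_{j-1}^{(k)}.$$
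For $j\ge1$, $\bar v_j$ is thus a convolution of $\bar g$ with nonnegative weights that sum to one and are at most $\beta$. The errors $\bar\xi^{(k)}$ are martingale differences with variance at most $\sigma^2/n$. Hence
$$\|\bar v_0\|_T\le M+\frac\sigma{\sqrt n},\qquad\|\bar v_j\|_T\le M+\sigma\sqrt{\frac\beta n}\quad(j\ge1).\tag{11}$$

**Tracking residual.** Let $\mathcal K$ be the convolution with $(B^t-B_\infty)_{t\ge0}$, followed by $p-1$ convolutions with $\big(\beta(1-\beta)^{t-1}(B^t-B_\infty)\big)_{t\ge1}$. Unrolling (2) gives $(I-B_\infty)\mathbf v=\mathcal K\partial\mathbf g$. Convolutions commute with $\partial$, so
$$\mathbf v=n\pi_B\bar v_{p-1}+\mathcal K\partial\nabla\mathbf f+\partial\mathbf q,\qquad\mathbf q=\mathcal K\boldsymbol\xi.\tag{12}$$
By Lemma 6, the gain of $\mathcal K$ is at most
$$\nu=(1+s)(\beta s)^{p-1}\le1+s,$$
with the convention $0^0=1$. Each stage therefore shrinks disagreement by a factor $\beta s$ while passing the average with unit gain.

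The outputs of $\mathcal K$ have zero column sums, and $\sqrt n\,\|\pi_A-\mathbb 1/n\|\le s$. It follows that
$$\|\pi_A^\top\mathcal K\mathbf u\|_T\le s\nu\|\mathbf u\|_T.\tag{13}$$

**Models.** From (2),
$$w^{(k+1)}=w^{(k)}-\alpha\pi_A^\top\mathbf v^{(k)},\qquad\mathbf x^{(k)}-\mathbb 1w^{(k)}=-\alpha\sum_{t\ge1}(A^t-A_\infty)\mathbf v^{(k-t)}.\tag{14}$$

**Auxiliary iterate.** Define
$$z^{(k)}=w^{(k)}-\frac\gamma\beta\sum_{j=1}^{p-1}\bar v_j^{(k)}+\alpha\pi_A^\top\mathbf q^{(k-1)},\qquad r=\frac1c\pi_A^\top\mathcal K\partial\nabla\mathbf f.$$
The increment of $\beta^{-1}\sum_{j\ge1}\bar v_j$ is $\bar g-\bar v_{p-1}$. Together with (12) and (14), this gives
$$z^{(k+1)}=z^{(k)}-\gamma\big(\overline{\nabla f}^{(k)}+r^{(k)}+\bar\xi^{(k)}\big),\qquad z^{(0)}=x^{(0)}.\tag{15}$$
Both $z^{(k)}$ and $r^{(k)}$ are determined before the samples of round $k$ are drawn.

### 4.3 Consensus Lemma

Set $Y=\|\nabla f(z)\|_T$, $Z=L\|\mathbf x-\mathbb 1z\|_T+\|r\|_T$ and
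$$E=\sigma\sqrt{\beta/n}+G\sqrt{\Lambda/T}+\Lambda(\beta s)^p\sigma.$$

**Lemma 7.** *Under (10), $Z\le Y/7+3E$.*

*Proof.* Let $U=\|\mathbf v\|_T$ and $Q=\|\partial\nabla\mathbf f\|_T$. By (14) and Lemma 6, $\|\mathbf x-\mathbb 1w\|_T\le\alpha sU$. For $k\ge1$,
$$\partial\mathbf x^{(k)}=\partial(\mathbf x-\mathbb 1w)^{(k)}-\alpha A_\infty\mathbf v^{(k-1)}.$$
Both $\|A_\infty\|_2$ and $\|B_\infty\|_2$ are at most $1+s$. Smoothness, (11) and (12) therefore give
$$Q\le\frac G{\sqrt T}+3\alpha L(1+s)U,\qquad U\le(1+s)\Big(M+\frac\sigma{\sqrt n}\Big)+\nu(Q+2\sigma).$$
Since $\alpha L\le\omega\ell$, we have $3\alpha L(1+s)\nu\le3\ell\sqrt\Lambda\le1/2$. Hence
$$U\le2(1+s)\Big(M+\frac\sigma{\sqrt n}+\frac G{\sqrt T}\Big)+4\nu\sigma.\tag{16}$$

Next use the definitions of $z$ and $r$, the bounds (11) and (13), and $p\ell/\beta=1/16$:
$$L\|\mathbf x-\mathbb 1z\|_T\le\omega\ell s(U+\nu\sigma)+\tfrac1{16}\big(M+\sigma\sqrt{\beta/n}\big),$$
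$$\|r\|_T\le\omega s\nu Q\le G\sqrt{\Lambda/T}+3\omega^2(1+s)^2\ell sU.$$
Adding these and substituting (16) yields
$$Z\le8\Lambda\ell\Big(M+\frac\sigma{\sqrt n}+\frac G{\sqrt T}\Big)+17\Lambda\ell s(\beta s)^{p-1}\sigma+\frac{M+\sigma\sqrt{\beta/n}}{16}+G\sqrt{\frac\Lambda T}.$$
By (10), $8\Lambda\ell\le\min\{1/16,\sqrt\beta\}$ and $17\ell\le2\beta$. Thus $Z\le M/8+2E$. Smoothness gives $M\le Y+Z$, and the lemma follows. ∎

### 4.4 Descent Lemma

**Lemma 8.** *Under (10), $\displaystyle Y^2\le\frac{2L\Delta}{\ell T}+\frac{\ell\sigma^2}n+Z^2$.*

*Proof.* Let $e^{(k)}=\overline{\nabla f}^{(k)}+r^{(k)}$, and let $\mathbb E_k$ denote expectation over the samples of round $k$. By (15), smoothness and $\gamma L\le1$,
$$\begin{aligned}\mathbb E_kf(z^{(k+1)})&\le f(z^{(k)})-\gamma\langle\nabla f(z^{(k)}),e^{(k)}\rangle+\frac{L\gamma^2}2\Big(\|e^{(k)}\|^2+\frac{\sigma^2}n\Big)\\&\le f(z^{(k)})-\frac\gamma2\|\nabla f(z^{(k)})\|^2+\frac\gamma2\|e^{(k)}-\nabla f(z^{(k)})\|^2+\frac{L\gamma^2\sigma^2}{2n}.\end{aligned}$$
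Take expectations and sum over $k<T$. Then use $\|e-\nabla f(z)\|_T\le Z$ and $f(x^{(0)})-\inf f\le\Delta$. ∎

### 4.5 Main Theorem

**Theorem 2.** *Let $A$ be primitive and row-stochastic, let $B$ be primitive and column-stochastic, and let $p\ge1$. Under Assumptions 1 and 2, method (2) with parameters (10) satisfies*
$$\frac1{nT}\sum_{k<T}\sum_{i=1}^n\mathbb E\|\nabla f(x_i^{(k)})\|^2\le C\Big(\frac{pL\Delta}{\beta T}+\frac{\beta\sigma^2}n+\Lambda^2(\beta s)^{2p}\sigma^2\Big).$$
*For a suitable $\beta$, a uniformly random iterate $x_i^{(k)}$ is therefore $\epsilon$-accurate whenever*
$$T\ge Cp\,\frac{L\Delta}{\epsilon^2}\Big(\Lambda^2+\frac{\sigma^2}{n\epsilon^2}+s\Big(\frac{\Lambda\sigma}\epsilon\Big)^{1/p}\Big).\tag{17}$$

*Proof.* Lemma 8 gives $Y\le\sqrt{2L\Delta/(\ell T)}+E+Z$. With Lemma 7, we obtain
$$Y+Z\le C\big(\sqrt{L\Delta/(\ell T)}+E\big).$$
By smoothness, the left side of the first claim is at most $(Y+Z)^2$. The term $\Lambda G^2/T$ is at most $2L\Delta/(\beta T)$, so the first claim follows. For (17), let $1/\beta$ be a large absolute multiple of the expression in parentheses. ∎

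## 5 Transient Time and Linear Speedup

### 5.1 Substitution

Marcus, Spielman and Srivastava [23] proved the following. For every $n$ and every $D\ge3$, there is an average $W$ of $D$ permutation matrices of size $n$ such that
$$\lambda=\|W-J\|_2\le\frac{2\sqrt{D-1}}D.$$
This $W$ is doubly stochastic and primitive, and its digraph has in-degree at most $D$. For $A=B=W$ we get
$$c=1,\qquad s\le\frac{2\lambda}{1-\lambda}\le\frac{70}{\sqrt D},\qquad\Lambda\le C.\tag{18}$$

With these weights, (2) has the form (1) and satisfies (M1). If all nodes receive the same gradients, then $\mathbf v_0=\mathbf g$, and all nodes follow the same time-invariant recursion in the $p$ vectors $x,v_1,\dots,v_{p-1}$. By the Cayley–Hamilton theorem, (M2) holds with order $p$.

### 5.2 Main Theorem

To define the transient time precisely, normalize $L=\Delta=\sigma=1$ and fix a constant $K$. Let $T_{\rm tr}$ be the least $T_0$ with the following property: for every $T\ge T_0$, some balanced linear method of degree $D$ and order $p$ guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le K/\sqrt{nT}$ after $T$ rounds.

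**Theorem 3.** *Let $D\ge3$ and $p\ge1$, and consider problems satisfying Assumptions 1 and 2.*

1. *If $L\Delta/\epsilon^2\ge C(\ln n+p\ln(2p))$, the least number of rounds of an $\epsilon$-accurate balanced linear method of degree $D$ and order $p$ lies between $c_0\mathcal T_p$ and $Cp\,\mathcal T_p$.*
2. *Fix $p$ and $K\ge C\sqrt p$. For all sufficiently large $n$,*
$$T_{\rm tr}=\Theta\Big(n\max\Big\{1,\frac n{D^p}\Big\}^{2/(2p-1)}\Big).$$
*The implied constants and the threshold on $n$ depend only on $p$ and $K$.*

*Proof.* Part 1 combines Theorem 1 with (17) and (18).

For part 2, put $\epsilon^2=K/\sqrt{nT}$ and $R=1/(n\epsilon^2)$. Then
$$T=K^2nR^2,\qquad\mathcal T_p=nR\big(1+R+D^{-1/2}(nR)^{1/(2p)}\big).$$
Let $R_0=\max\{1,n/D^p\}^{1/(2p-1)}$. If $R\ge R_0$, then $\mathcal T_p\le3nR^2$, so (17) holds for the weights (18). Hence $T_{\rm tr}\le\lceil K^2nR_0^2\rceil$.

Conversely, whenever Theorem 1 applies, accuracy requires
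$$K^2R\ge c_0\big(1+D^{-1/2}(nR)^{1/(2p)}\big).$$
This implies $R\ge c_1R_0$, where $c_1=(c_0/K^2)^2\le1$. For large $n$ there is an integer $T$ with $R\in[c_1R_0/4,\,c_1R_0/2]$. Theorem 1 applies at this $T$, because $1/\epsilon^2=nR\ge c_1n/4$. No method in the class is accurate there, so $T_{\rm tr}\ge K^2c_1^2nR_0^2/16$. ∎

For $p=1$ and $D\le n$, the theorem gives $\Theta(n^3/D^2)$. The degree dependence obtained in [8] is therefore optimal in this class.

## 6 Conclusion

For balanced linear methods of fixed degree, the order of the core determines the best transient exponent: $3,\,5/3,\,7/5,\dots$. Further correction variables and other sparse topologies cannot lower it. Each additional stage of Cascade Push-Pull moves to the next exponent.

Neither part of (M2) can simply be dropped. Inner-loop methods [10, 11] have time-dependent cores, tree Push-Pull [12] is unbalanced, and both reach $\tilde O(n)$. Decreasing stepsizes are covered here only at order one. The lower bound also does not address methods that are nonlinear in the gradients, methods that evaluate one sample at two points, or problems with a prescribed Lipschitz constant for the Hessian. Finally, the dependence of Theorem 2 on $s$ and $c$ has not been optimized for poorly connected networks.
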